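# Generalization of Large Language Models by Resampling One Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of *Large Language Models as Markov Chains* (Zekri et al., 2024) is a sample complexity bound for pre-training on dependent tokens. Its proof combines estimates on the transformer, a Hellinger inequality, and an imported concentration theorem for Marton couplings. We prove this result, and the generalization bound behind it, in half a page and from first principles. The proof draws the next context twice and exchanges the two draws. It quotes no concentration theorem, needs no assumption on the network, and gives a smaller constant. The same steps apply to in-context learning. As in the original proof, the model is fixed before the data are drawn, and a toy transformer shows that this is necessary.

## 1. Introduction

Large language models (LLMs) are trained on overlapping windows of text, so their training examples are far from independent. Zekri et al. (2024) measure this dependence by the mixing matrix $\mathbf\Gamma$ of a Marton coupling. They bound the gap between the true and empirical risks of a transformer (their Theorem 4.2) and deduce how many tokens suffice to approximate the transition matrix of the language (their Proposition 4.1, the main result).

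Their proof has two parts. First, five auxiliary statements on the Hellinger distance, the softmax and the last layer lead to an upper bound on a total variation distance. Second, this bound is inserted into the bounded-differences theorem of Paulin (2015, Theorem 2.9). That theorem rests on the couplings of Marton (2003) and the martingale method of Chazottes et al. (2007); see also Kontorovich & Ramanan (2008).

The first part can be deleted. The bound it produces is at least $\sqrt{2\log 2}>1$, and a total variation distance never exceeds $1$. The shortest proof we can assemble from the literature therefore applies Paulin's theorem directly to a $[0,1]$-valued loss, much as Kavian et al. (2026) do for a margin loss on Markovian data. Written in full, it still needs a concentration theorem for general functions, upper and lower envelopes for martingale increments, and Hoeffding's lemma with its second-derivative estimate.

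We remove these as well. A Marton coupling compares *two* continuations of one past, so we keep both continuations in the computation. Their difference is symmetric, and the inequality $\cosh x\le e^{x^2/2}$ finishes the step. The ingredients are classical:

- Revealing variables one at a time inside an exponential moment is due to Hoeffding (1963) and Azuma (1967).
- Bounding each step by a row of a coupling matrix is due to Chazottes et al. (2007), whose argument is the closest to ours.
- Symmetrizing with an independent copy is a textbook device (Wainwright, 2019, Chapter 2).

We claim no new concentration inequality. Our point is that one line of each ingredient proves the whole result.

**Main contributions.**

1) We give a self-contained proof of the sample complexity and pre-training bounds of Zekri et al., using only finite averages, convexity and Markov's inequality (see Table 1).

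2) We reuse the proof for in-context learning (ICL) with a fixed reference model, without constructing any coupling.

3) We show that the bounds fail if the model may be chosen after seeing the data.

| Proof | Network and Hellinger estimates | General bounded-differences theorem | Hoeffding's lemma | Constant |
|---|---|---|---|---|
| Zekri et al. (2024) | needed | needed | needed | $\bar B\ge 2\Vert\mathbf\Gamma\Vert\sqrt{\log T}$ |
| $d_{\rm TV}\le1$ with Paulin (2015) | no | needed | needed | $\Vert\mathbf\Gamma\Vert/\sqrt2$ |
| **This paper** | no | no | no | $\sqrt2\,\Vert\mathbf\Gamma\Vert$ |

*Table 1.* Ingredients of each proof once its citations are unfolded. The constant multiplies $\sqrt{\log(2/\delta)/N}$. Avoiding Hoeffding's lemma costs a factor of $2$, which still leaves the constant below $\bar B$.

**Organization of the paper.** Section 2 fixes the setting, Section 3 states the results, and Section 4 examines their scope on a toy model. The proofs are in Appendix A.

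## 2. Background Knowledge

**Large language models.** The vocabulary $\mathcal V$ has $T\ge2$ tokens (for $T=1$ all risks below vanish). A *context* is a nonempty word of at most $K$ tokens. To each context $s$, the language assigns a next-token distribution $\mathbb P_{\mathcal L}(\cdot\mid s)$, and a model $f_\Theta$ assigns a distribution $\mathbb P_\Theta(\cdot\mid s)$. Appending the next token and keeping at most the last $K$ tokens turns these into transition matrices $\mathbf Q^*$ and $\mathbf Q_f$ on contexts. Distinct tokens lead to distinct contexts, so

$$
g(s):=d_{\rm TV}\big(\mathbb P_{\mathcal L}(\cdot\mid s),\mathbb P_\Theta(\cdot\mid s)\big)=\tfrac12\|\mathbf Q^*(s,\cdot)-\mathbf Q_f(s,\cdot)\|_1\in[0,1].\tag{1}
$$

**Marton couplings.** A text of $N$ tokens yields random contexts $S=(S_1,\dots,S_N)$. A *prefix* is a possibly empty tuple $h=(s_1,\dots,s_i)$ with which $S$ begins with positive probability. We write $hs$ for $h$ followed by the context $s$.

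For any two prefixes $hs,hs'$ of length $i$, a Marton coupling provides a pair $(U,U')$, where $U$ has the law of $S$ given $hs$ and $U'$ has the law of $S$ given $hs'$. Its mixing matrix $\mathbf\Gamma$ is upper triangular with unit diagonal. For $j>i$, the entry $\mathbf\Gamma_{ij}$ is the supremum of $\mathbb P(U_j\ne U'_j)$ over the pairs of the coupling at position $i$. Thus

$$
\mathbb P(U_j\neq U'_j)\le\mathbf\Gamma_{ij}\qquad(1\le j\le N).\tag{2}
$$

We write $\|\mathbf\Gamma\|\ge1$ for its Euclidean operator norm.

**Transformer model.** Zekri et al. take $f_\Theta$ to be a transformer with softmax temperature $\tau>0$ whose unembedding matrix satisfies $\|\mathbf W_U^\top\|_{2,1}\le B_U$. They also assume that the next-token probabilities of the language are at least $c_0>0$. Their constant is

$$
\bar B=2\|\mathbf\Gamma\|\max\{\log T+2B_U/\tau,\ \log(1/c_0)\}^{1/2}.
$$

We need these quantities only to compare constants. Since $4\log T\ge4\log2>2$,

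$$
\bar B\ge 2\|\mathbf\Gamma\|\sqrt{\log T}>\sqrt2\,\|\mathbf\Gamma\|.\tag{3}
$$

## 3. Sample Complexity and Generalization

Throughout this section, $\Theta$ is arbitrary but does not depend on $S$.

**Risk definition.** Following Zekri et al., we set

$$
\widehat{\mathcal R}(\Theta)=\frac1N\sum_{n=1}^Ng(S_n),\qquad \mathcal R(\Theta)=\mathbb E\,\widehat{\mathcal R}(\Theta).
$$

They also write $\mathcal R(\Theta)=\mathbb E_{\mathbf S\sim\mathbb P_{\mathcal L}}\,g(\mathbf S)$, so that $\mathbf S$ is the context at a uniformly random position of a fresh text. *Perfect pre-training* means $\widehat{\mathcal R}(\Theta)=0$.

### 3.1. Main Result: Sample Complexity

> **Proposition 3.1 (Sample complexity).** Let $0<\delta<1$ and $\epsilon>0$, and suppose that $N\ge 8\|\mathbf\Gamma\|^2\epsilon^{-2}\log(1/\delta)$. With probability at least $1-\delta$, perfect pre-training implies
> $$\mathbb E_{\mathbf S\sim\mathbb P_{\mathcal L}}\|\mathbf Q^*(\mathbf S,\cdot)-\mathbf Q_f(\mathbf S,\cdot)\|_1\le\epsilon .$$
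> In particular, this holds whenever $N\ge N^*:=\lceil4\bar B^2\epsilon^{-2}\log(2/\delta)\rceil$.

The last sentence is Proposition 4.1 of Zekri et al., whose endpoint cases $\delta\in\{0,1\}$ are vacuous. The proof is in Appendix A.1.

### 3.2. Generalization Bound for Pre-Training

Proposition 3.1 follows from the next theorem, proved in Appendix A.2.

> **Theorem 3.2 (Pre-training bound).** Let $S$ admit a Marton coupling with mixing matrix $\mathbf\Gamma$, and let $0<\delta<1$. With probability at least $1-\delta$,
> $$\mathcal R(\Theta)-\widehat{\mathcal R}(\Theta)\ \le\ \|\mathbf\Gamma\|\sqrt{\frac{2\log(1/\delta)}N}\ \le\ \bar B\sqrt{\frac{\log(2/\delta)}N}.$$

The outer inequality is Theorem 4.2 of Zekri et al.

**Role of the architecture.** The middle term involves neither the network nor $T$, $\tau$ or $c_0$. The dependence of $\bar B$ on these quantities thus comes from the original proof rather than from the problem. The depth-dependent bound of Zekri et al. (their Corollary E.3) follows at no extra cost, because its constant also satisfies (3).

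### 3.3. In-Context Learning

Now let the tokens form a time-homogeneous Markov chain on $d\ge2$ states. Its kernel replaces $\mathbb P_{\mathcal L}$ in the risks, and the models predict distributions on these $d$ states. The contexts then form a Markov chain, with transition matrix $P$ and stationary law $\pi$. Set

$$
t_{\rm mix}(\eta)=\min\Big\{t:\max_s d_{\rm TV}(P^t(s,\cdot),\pi)\le\eta\Big\},\qquad t_{\min}=\inf_{0\le\eta<1}t_{\rm mix}(\eta/2)\Big(\frac{2-\eta}{1-\eta}\Big)^2.
$$

Two models are compared through

$$
\mathcal K(\vartheta,\Theta)=\frac1N\sum_{n=1}^N\mathbb E\,d_{\rm TV}\big(\mathbb P_\vartheta(\cdot\mid S_n),\mathbb P_\Theta(\cdot\mid S_n)\big).
$$

> **Theorem 3.3 (ICL bound).** Fix models $\Theta,\vartheta$ and $0<\delta<1$. With probability at least $1-\delta$,
> $$\mathcal R(\Theta)\le\widehat{\mathcal R}(\vartheta)+\mathcal K(\vartheta,\Theta)+\sqrt{\frac{2\,t_{\min}\log(1/\delta)}N}.$$

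The proof is in Appendix A.3. It replaces the maximal coupling of blocks used by Paulin (2015) with a split into arithmetic progressions, an idea of Hoeffding (1963, Section 5). That sums require control of only one future coordinate at a time is known (see Dedecker & Prieur, 2005). Under a spectral gap assumption, Kachaiev (2026) gives a short proof of a related sharp inequality.

**Remark 3.4 (Choice of the reference model).** Theorem 4.3 of Zekri et al. has a constant of at least $2\sqrt{\log d}$ in place of our $\sqrt2$. It also takes an infimum over $\vartheta$ in a class $\mathcal W_{\rm mc}$ *inside* the event. We do not prove that version. The event constructed in its proof depends on $\vartheta$, and Section 4 shows that the statement fails for some classes $\mathcal W_{\rm mc}$. The pre-training results do not rely on it.

## 4. Illustration on a Toy Model

We adapt the textbook example of a learner that memorizes its sample. Take $K=1$, $\tau=1$ and independent uniform tokens, so that $\mathbf\Gamma=\mathbf I$ and $c_0=1/T$.

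For $A\subseteq\mathcal V$, define a transformer $\Theta_A$ with embedding dimension $2$ as follows. Tokens in $A$ are embedded as $e_1$, and the others as $e_2$. All positional, attention and feed-forward weights vanish, so the residual connections carry these unit vectors unchanged to the output. The only nonzero entry of $\mathbf W_U$ is $(\mathbf W_U)_{1,2}=\log T$. We may thus take $B_U=\log T$, which gives $\bar B=2\sqrt{3\log T}$.

On $A$, the prediction is uniform and hence exact. Outside $A$, the first token has probability $T/(2T-1)$ and every other token has probability $1/(2T-1)$. Therefore

$$
g(s)=\kappa\,\mathbf 1\{s\notin A\},\qquad \mathcal R(\Theta_A)=\kappa\Big(1-\frac{|A|}T\Big),\qquad\kappa:=\frac T{2T-1}-\frac1T .
$$

**Concentration cannot be avoided.** If $A$ is fixed and $|A|=T/2$, then $N\widehat{\mathcal R}(\Theta_A)/\kappa$ counts the heads in $N$ fair coin tosses. Any proof of the pre-training bound must therefore establish a Gaussian tail bound for coin tossing. Ours is hardly longer than the usual proof of that special case.

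**The model must be fixed.** Take $N=10^5$, $T=2N$, $\delta=1/2$ and $\epsilon=0.1$. Then $\kappa>0.49$ and $\bar B\sqrt{\log(2/\delta)/N}<0.05$, so $N\ge N^*$. Let $A$ be the set of observed tokens. For every sample,

$$
\widehat{\mathcal R}(\Theta_A)=0\qquad\text{and}\qquad\mathcal R(\Theta_A)\ge\kappa/2>0.24 .
$$

Both pre-training bounds, with the original constant $\bar B$, thus fail with probability one for this data-dependent model. Such models require a complexity term. For a choice among $M$ fixed candidates, a union bound in Theorem 3.2 replaces $\delta$ by $\delta/M$. Kavian et al. (2026) and Kong et al. (2026) give finer bounds for trained models.

**The reference model must be fixed.** View the same data as a Markov chain with $d=T$. Then $t_{\min}=4$, and the deviation term in Theorem 4.3 of Zekri et al. equals $2\bar B\sqrt{\log(2/\delta)/N}<0.1$. Take $\Theta=\Theta_\emptyset$, whose risk is $\kappa$. If $\mathcal W_{\rm mc}$ contains all the $\Theta_A$, the observed set $A$ gives

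$$
\widehat{\mathcal R}(\Theta_A)+\mathcal K(\Theta_A,\Theta_\emptyset)=\kappa|A|/T\le\kappa/2 .
$$

The bound with the infimum would then yield $\kappa\le\kappa/2+0.1$, which is false.

## 5. Conclusion

The pre-training guarantees of Zekri et al. rest on two facts: the loss lies in $[0,1]$, and redrawing one context moves the expected total loss by at most a row sum of $\mathbf\Gamma$. Exchanging the two draws turns these facts into the bound. The architecture plays no role as long as the model is fixed.

# Appendix

**Roadmap.** Appendix A.1 reduces the main result to Theorem 3.2, and Appendix A.2 proves that theorem. Appendix A.3 treats in-context learning and is not needed for the main result.

## A. Proofs

### A.1. Proof of Proposition 3.1

On the event of Theorem 3.2, if $\widehat{\mathcal R}(\Theta)=0$, then (1) gives

$$
\mathbb E_{\mathbf S\sim\mathbb P_{\mathcal L}}\|\mathbf Q^*(\mathbf S,\cdot)-\mathbf Q_f(\mathbf S,\cdot)\|_1=2\mathcal R(\Theta)\le2\|\mathbf\Gamma\|\sqrt{2\log(1/\delta)/N}\le\epsilon .
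$$

The last claim holds because $N^*\ge8\|\mathbf\Gamma\|^2\epsilon^{-2}\log(1/\delta)$ by (3). ∎

### A.2. Proof of Theorem 3.2

Let $F=\sum_jg(S_j)=N\widehat{\mathcal R}(\Theta)$, and let $m(h)$ be the expectation of $F$ given the prefix $h$. Put $\gamma_i=\sum_j\mathbf\Gamma_{ij}$ and $v=N\|\mathbf\Gamma\|^2$, so that $\sum_i\gamma_i^2=\|\mathbf\Gamma\mathbf 1\|_2^2\le v$.

**Step 1: Compare two continuations.** Let $hs,hs'$ be prefixes of length $i$, with coupled pair $(U,U')$. Since $0\le g\le1$, (2) gives

$$
|m(hs)-m(hs')|=\Big|\sum_j\mathbb E\big[g(U_j)-g(U'_j)\big]\Big|\le\sum_j\mathbb P(U_j\ne U_j')\le\gamma_i.\tag{4}
$$

**Step 2: Exchange them.** Fix $\lambda>0$ and a prefix $h$ of length $i-1$. Draw $s$ and $s'$ independently from the law of $S_i$ given $h$, so that $m(h)=\mathbb E_{s'}\,m(hs')$. Then

$$
\mathbb E_s\,e^{\lambda(m(h)-m(hs))}\le\mathbb E_{s,s'}\,e^{\lambda(m(hs')-m(hs))}=\mathbb E_{s,s'}\cosh\big(\lambda(m(hs')-m(hs))\big)\le e^{\lambda^2\gamma_i^2/2}.
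$$

The first inequality is convexity of the exponential. The equality comes from exchanging $s$ and $s'$. The last inequality uses (4) and $\cosh x\le e^{x^2/2}$, which holds term by term because $(2k)!\ge2^kk!$.

Multiply by $e^{\lambda(\mathbb EF-m(h))}$ and average over $h$. The numbers $a_i=\mathbb E\,e^{\lambda(\mathbb EF-m(S_1,\dots,S_i))}$ then satisfy $a_i\le e^{\lambda^2\gamma_i^2/2}a_{i-1}$. Since $a_0=1$,

$$
\mathbb E\,e^{\lambda(\mathbb EF-F)}=a_N\le e^{\lambda^2v/2}.\tag{5}
$$

**Step 3: Conclude.** Put $\ell=\log(1/\delta)$ and $\lambda=\sqrt{2\ell/v}$. By Markov's inequality and (5),

$$
\mathbb P\big(\mathbb EF-F>\sqrt{2v\ell}\big)=\mathbb P\big(e^{\lambda(\mathbb EF-F)}>e^{2\ell}\big)\le e^{-2\ell}e^{\ell}=\delta .
$$

Dividing $\mathbb EF-F\le\sqrt{2v\ell}$ by $N$ gives the first inequality of the theorem. The second follows from (3). ∎

### A.3. Proof of Theorem 3.3

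Define $g$ and $F$ as above for the model $\vartheta$. We may assume $t_{\min}<\infty$. Fix $\eta\in[0,1)$ with $t=t_{\rm mix}(\eta/2)<\infty$.

**Step 1: Contraction.** Any two rows of $P^t$ are within $\eta$ in total variation. In particular $t\ge1$, since distinct rows of $P^0$ are at distance $1$. Write $\operatorname{osc}u=\max u-\min u$. The means of $u$ under two laws differ by at most $\operatorname{osc}u$ times their total variation distance. Hence $\operatorname{osc}(P^tu)\le\eta\operatorname{osc}u$, and so $\operatorname{osc}(P^{kt}g)\le\eta^k$ for all $k\ge0$, with $\eta^0=1$.

**Step 2: Arithmetic progressions.** Split $\{1,\dots,N\}$ into its $t$ residue classes modulo $t$. Let class $b$ have $N_b$ elements and contribute $F_b$ to $F$. Along this class, the contexts form a Markov chain with matrix $P^t$. For its prefixes $hs,hs'$ of length $i$, the conditional means $m_b$ of $F_b$ satisfy

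$$
|m_b(hs)-m_b(hs')|=\Big|\sum_{k=0}^{N_b-i}\big(P^{kt}g(s)-P^{kt}g(s')\big)\Big|\le\frac1{1-\eta}.
$$

This is the bound (4) with $\gamma_i=1/(1-\eta)$, which is all that Step 2 of Appendix A.2 requires. So (5) holds for $F_b$, for every $\lambda>0$, with $v=N_b/(1-\eta)^2$. By Hölder's inequality,

$$
\mathbb E\,e^{\lambda(\mathbb EF-F)}\le\prod_{b=1}^t\Big(\mathbb E\,e^{t\lambda(\mathbb EF_b-F_b)}\Big)^{1/t}\le\exp\Big(\frac{\lambda^2Nt}{2(1-\eta)^2}\Big).
$$

**Step 3: Conclude.** Since $2-\eta\ge1$, taking the infimum over $\eta$ gives (5) for $F$ with $v=Nt_{\min}$. By Step 3 of Appendix A.2, with probability at least $1-\delta$,

$$
\mathcal R(\vartheta)\le\widehat{\mathcal R}(\vartheta)+\sqrt{2\,t_{\min}\log(1/\delta)/N}.
$$

Finally, the triangle inequality for $d_{\rm TV}$ gives $\mathcal R(\Theta)\le\mathcal R(\vartheta)+\mathcal K(\vartheta,\Theta)$. ∎
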